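# Spectral Condition for Hyperparameter Transfer across Depth: No Multiplicative Rule Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperparameters (HPs) tuned on a shallow residual network are usually carried to a deep one by multiplying each by a function of depth. The current view is that the number $k$ of transformations per block selects the rule: Depth-μP for $k=1$ and CompleteP for $k\ge2$. We prove that for $k\ge2$ no multiplicative rule transfers the residual multiplier and the learning rate on all tasks, and we construct a non-multiplicative rule that does. Transfer requires conserving three spectral quantities, which are tied together by an identity involving depth. The impossibility result holds for linear networks trained by SGD or Muon, with width and depth growing at any relative rate. Merely tripling the labels of a regression task moves the optimal multiplier from $\Theta(1/L)$ to $\Theta(1/\sqrt L)$. The new rule has vanishing regret on every task with a fixed number of steps. We prove this for linear networks under joint width–depth scaling, and for pre-normalized nonlinear networks of any fixed width, including Transformers trained by AdamW or Muon. For $k=1$ one of the three quantities drops out, and Depth-μP has the same guarantee.

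## 1 Introduction

The practical purpose of maximal update parameterization (μP) is to tune a small model and reuse the result on a large one [2]. For depth $L$ there are two competing prescriptions. Depth-μP scales each residual branch by $1/\sqrt L$ [3, 4], and CompleteP scales it by $1/L$ [5, 6].

Zheng et al. [1] derive both from a spectral condition on weights and updates. They conclude that CompleteP is appropriate once a block contains $k\ge2$ transformations. Their derivation concerns the size of feature updates, and they note that it does not guarantee the lowest loss after retuning. Qiu et al. [12] reach CompleteP from a different principle, and leave open when the selected limit has the lowest loss. The underlying question is: *which rule sends the best HPs of a shallow network to nearly the best HPs of a deep one, whatever the task?*

We answer this question for a fixed number of steps, with tuning over all spectrally stable HPs.

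First, we give a spectral condition for transfer (Theorem 3.2). A rule transfers on every task if it asymptotically conserves three quantities: the accumulated initialization noise, the update size within a block, and the accumulated first-order update. For $k\ge2$ this is also necessary wherever the last quantity does not vanish. The proof rests on a limit theorem that is uniform over all stable depth scalings.

Second, we show that for $k\ge2$ every multiplicative rule has regret bounded away from zero on one of two explicit tasks (Theorem 4.1). This covers CompleteP, Depth-μP and every other choice of exponents. It already happens when the depth is doubled. For SGD it persists when the output multiplier is tuned as well.

Finally, we give a rule that satisfies the condition (Theorem 4.2). With residual multiplier $\alpha$ and hidden step size $\eta$, it keeps $\alpha\eta L$ and $\alpha\sqrt L-\eta$ fixed.

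The transition at $k=2$ identified in [1] is therefore real, but its meaning changes: it is where multiplicative parameterization stops being sufficient.

## 2 Preliminaries

We fix notation and recall the spectral condition of [1]. Appendix A discusses related work.

### 2.1 Notation and Standard Facts

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\operatorname{tr}=\frac1n\operatorname{Tr}$. A *Ginibre matrix* is $n\times n$ with i.i.d. $\mathcal N(0,1/n)$ entries. We use the following facts.

- **(F1)** [15] A Ginibre matrix satisfies $\Pr(\|W\|>2+x)\le e^{-nx^2/2}$. The unit sphere of $\mathbb R^n$ has a $\frac12$-net of at most $5^n$ points. For $u\sim\mathcal N(0,I/n)$, the $L^m$ norms of $\langle u,z\rangle$ and $\langle u,Mu\rangle-\operatorname{tr}M$ are at most $C_m\|z\|/\sqrt n$ and $C_m\|M\|/\sqrt n$.
- **(F2)** [16] The normalized trace of a fixed polynomial in independent Ginibre matrices and their transposes converges in probability to a constant.
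- **(F3)** [17, Chapters 5 and 11] Let $a$ be a smooth covariance field, bounded together with its derivatives. Consider Markov chains with a fixed starting point whose increments have conditional mean zero, covariance $(a+o(1))/L$ locally uniformly, and third moments $O(L^{-3/2})$. With time rescaled by $L$, they converge in law to the unique driftless diffusion with covariance $a$.
- **(F4)** [18, Chapter 4] Let $a(h,h')$ be a smooth matrix-valued covariance kernel, bounded together with its derivatives. There is a Brownian flow of smooth diffeomorphisms whose finite-point motions are the driftless diffusions with covariance $(a(h_i,h_j))_{ij}$. Its spatial derivatives solve the differentiated equations.

### 2.2 Spectral Condition under Width–Depth Scaling

Suppose the hidden matrices have RMS operator norm $\Theta(1)$, their updates have norm $\Theta(\eta)$, and each branch is multiplied by $\alpha$. Define

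$$\theta=(s,\eta,\gamma),\qquad s=\alpha\sqrt L,\qquad \gamma=\alpha\eta L.$$

In the expansion of [1], the zero-order term has size $s$ and the $j$-th order update term has size $\gamma\eta^{j-1}$. Their condition for $k=1$ reads $s=O(1)$, $\gamma=\Theta(1)$. For $k\ge2$ it reads $\gamma,\eta=\Theta(1)$. The three quantities always satisfy

$$s\eta=\gamma/\sqrt L.\tag{1}$$

Fix $R>0$, as large as desired. We identify $(\alpha,\eta)$ with $\theta$ and define the *stable set*

$$X_L=\{\theta\in[0,R]^3:s\eta=\gamma/\sqrt L\},\qquad X_\infty=\{\theta\in[0,R]^3:s\eta=0\}.$$

The sets $X_L$ converge to $X_\infty$ in Hausdorff distance. The limit consists of two sheets glued along an edge. Depth-μP converges to the sheet $\eta=0$, and CompleteP converges to the sheet $s=0$.

## 3 Spectral Condition for HP Transfer across Depth

### 3.1 Problem Setup

The network is

$$h_0=\mathrm{Emb}(x),\qquad h_l=h_{l-1}+\alpha F(h_{l-1},w_l)\quad(l\le L),\qquad f(x)=\mathrm{Out}(h_L).$$

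A *task* consists of finitely many inputs, $C^1$ training losses $\mathcal L_1,\dots,\mathcal L_T$ of the outputs on these inputs, and a bounded continuous criterion $\ell$ of the final outputs. An example of $\ell$ is a capped validation loss. Finite mixtures of tasks are also tasks, which covers random batches.

Starting from $w_l^1=w_l$, step $\tau$ performs

$$w_l^{\tau+1}=w_l^\tau-\eta\,\mathcal O_\tau\big(G_l^{1},\dots,G_l^\tau;\,w_l^1,\dots,w_l^\tau\big),\qquad G_l^\tau=\alpha^{-1}\nabla_{w_l}\mathcal L_\tau .$$

The factor $\alpha$ cancels in $G_l^\tau$, so this also makes sense at $\alpha=0$. For Adam or Muon, $\eta$ is the learning rate up to its width factor. For SGD the learning rate is $\eta/\alpha$. All other HPs form a vector $\xi$ in a compact set. Every assumption below holds jointly continuously and uniformly in $\xi$.

**Setting L (linear blocks, growing width).** This is the architecture analyzed in [1], with features divided by $\sqrt n$:

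$$h_0=Ux,\qquad F=W^{(k)}\cdots W^{(1)}h,\qquad f=\mu V^\top h_L.$$

The hidden matrices are $n\times n$, all initial entries are independent $\mathcal N(0,1/n)$, and $U,V$ are frozen. The direction $\mathcal O_\tau$ for each matrix is $M\chi(M^\top M,\|M\|_F^2)$. Here $M$ is a linear combination of that matrix's gradients $G^1,\dots,G^\tau$, and $\chi$ is continuous and polynomially bounded. This covers SGD, momentum, and Muon with Newton–Schulz iterations on $M/(\|M\|_F+\varepsilon)$. Width and depth tend to infinity at any relative rate.

**Setting N (nonlinear blocks, any fixed width).** We assume the following.

1. $F$ is smooth. It and each of its derivatives are bounded by a polynomial in $\|w\|$, uniformly in $h$.
2. The $w_l$ are independent Gaussians, possibly degenerate, with laws periodic in $l$, and $\mathbb EF(h,w_l)=0$.
3. Each $\mathcal O_\tau$ is continuous and polynomially bounded.
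4. $\mathrm{Emb}$ and $\mathrm{Out}$ are $C^1$. Their parameters $\omega$ are initialized independently of the blocks. They are updated by depth-independent continuous functions of their past values and gradients.

Pre-LayerNorm Transformers with GELU or SiLU satisfy these assumptions when the normalization constant is positive. A deterministic coordinate of $w_l$ selects attention or MLP. AdamW, Newton–Schulz Muon and damped Shampoo are allowed, with their $\varepsilon>0$ applied to $G$.

In both settings the risk and the regret are

$$\mathcal R_{n,L}(\theta,\xi)=\mathbb E\,\ell,\qquad \mathrm{Reg}_{n,L}(\theta,\xi)=\mathcal R_{n,L}(\theta,\xi)-\min_{\theta'\in X_L,\ \xi'}\mathcal R_{n,L}(\theta',\xi').$$

A *transfer rule* is a family of maps $\Phi_{L\to L'}:X_L\to X_{L'}$, for $L'\ge L$, that does not depend on the task.

### 3.2 Spectral Transfer Condition

**Condition 3.1.** The rule asymptotically conserves $s$, $\eta$ and $\gamma$:

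$$\lim_{L\to\infty}\ \sup_{L'\ge L}\ \sup_{\theta\in X_L}\|\Phi_{L\to L'}(\theta)-\theta\|=0.$$

**Theorem 3.2.**

**(a) Sufficiency.** *Assume Condition 3.1. For every task and every $\epsilon>0$ there is $N$ such that*

$$\big|\mathrm{Reg}_{n',L'}(\Phi_{L\to L'}(\theta),\xi)-\mathrm{Reg}_{n,L}(\theta,\xi)\big|\le\epsilon$$

*for all $L'\ge L\ge N$, all $\theta\in X_L$ and all $\xi$. In Setting L this holds for all $n,n'\ge N$. In Setting N the width is fixed.*

**(b) Necessity for $k\ge2$.** *Let $L_j'\ge L_j\to\infty$ and $n_j,n_j'\to\infty$. Suppose $\theta_j\in X_{L_j}$ satisfy $\gamma_j\ge c$ and $\|\Phi_{L_j\to L_j'}(\theta_j)-\theta_j\|\ge c$ for some $c>0$. Then there is an SGD task in Setting L on which, along a subsequence, the regret of $\theta_j$ tends to zero and the regret of its image stays bounded away from zero.*

**(c) The case $k=1$.** *Suppose $F$ is affine in $w$ and $\mathcal O_\tau$ depends only on gradients. Then (a) holds for every rule that asymptotically conserves $s$ and $\gamma$. In particular it holds for Depth-μP.*

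> **Takeaway 1.** Transfer must conserve three quantities when $k\ge2$, while two suffice when $k=1$.

### 3.3 Theoretical Derivation

Separate limit theorems for Depth-μP and CompleteP are not enough here. Tuning may select any sequence in $X_L$, including one that approaches the common edge of the two sheets. We need the following statement, proved in Appendices B and E.

**Theorem 3.3 (uniform limit).** *For every task there is a function $\mathcal R_\infty$ such that*

$$\mathcal R_{n_j,L_j}(\theta_j,\xi_j)\to\mathcal R_\infty(\theta,\xi)$$

*whenever $L_j\to\infty$, $\theta_j\in X_{L_j}$ and $(\theta_j,\xi_j)\to(\theta,\xi)$. In Setting L we take $n_j\to\infty$, and the outputs converge in probability to constants. Under the hypothesis of Theorem 3.2(c), $\mathcal R_\infty$ does not depend on $\eta$.*

*Proof of Theorem 3.2.* Every point of $X_\infty$ is a limit of points of $X_L$. Conversely, every sequence of stable points with $L\to\infty$ has a subsequence converging to a point of $X_\infty$. Theorem 3.3 therefore gives $\min\mathcal R_{n,L}\to\inf\mathcal R_\infty$.

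If (a) fails, take a sequence of counterexamples with $N\to\infty$ and $(\theta_j,\xi_j)\to(\theta,\xi)$. By Condition 3.1 the images also converge to $\theta$. Both regrets then tend to $\mathcal R_\infty(\theta,\xi)-\inf\mathcal R_\infty$, a contradiction. For (c), pass to a further subsequence on which the images converge. The two limits differ only in $\eta$, so the same contradiction follows.

For (b), pass to a subsequence on which $\theta_j\to\theta^*$ and the images tend to $\theta'\ne\theta^*$. Since $\gamma^*>0$, Lemma 5.2 gives a task with $\mathcal R_\infty\ge0$ whose only zero is $\theta^*$. The two regrets tend to $0$ and to $\mathcal R_\infty(\theta')>0$. ∎

## 4 Implementation of the Transfer Condition

### 4.1 Multiplicative Rules

A *multiplicative rule* sends $(\alpha,\eta)$ to $(a\alpha,b\eta)$, where $a,b>0$ may depend arbitrarily on the two model sizes. Every parameterization in [1] has this form.

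Work in Setting L with scalar output, $\mu=1$ and no momentum. In this section and the next, Muon is the polar update regularized near zero. It sends each singular value $\sigma$ to $\min(\sigma/\varepsilon,1)$, with any fixed $\varepsilon\in(0,\frac12]$.

Let $\mathcal T_y$ be the task that takes one squared-loss step on the example $(e_1,y)$ and then one on $(e_2/\sqrt2,y)$. Its criterion is the total squared error on the two examples, capped at $1$.

**Theorem 4.1.** *Let $k\ge2$, let the optimizer be SGD or Muon, and let $R$ be sufficiently large.*

**(a)** *As $n,L\to\infty$, the minimal risk tends to zero on both $\mathcal T_1$ and $\mathcal T_3$. At the minimizers, $L\alpha$ has a finite positive limit on $\mathcal T_1$, and $\sqrt L\,\alpha$ has a finite positive limit on $\mathcal T_3$.*

**(b)** *There are $c,N>0$ with the following property. For all $n,n',L\ge N$, all $L'\ge2L$ and all $a,b>0$, the rule fails on one of the two tasks. On that task, for every minimizer $(\alpha,\eta)$ at size $(n,L)$, the pair $(a\alpha,b\eta)$ either leaves $X_{L'}$ or has regret at least $c$ at size $(n',L')$.*

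**(c)** *For SGD there are two tasks for which (a) and (b) hold even if $\mu$ is tuned at the base size and retuned at the target size. Here $\mu$ ranges over any compact interval of $(0,\infty)$ containing $1$.*

In this model $\mu$ absorbs the multipliers and initial variances of the input and output layers. A common hidden variance is absorbed by $\alpha$ and $\eta$. Part (c) therefore covers tuning these as well.

*Proof.* By Lemma 5.2, each limiting risk has a unique zero. It has the form $(0,\eta^*,\gamma_1^*)$ for $\mathcal T_1$ and $(s^*,0,\gamma_3^*)$ for $\mathcal T_3$, with all starred quantities positive. Take $R$ large enough that $X_\infty$ contains both. By Theorem 3.3 and compactness, the minimal risk tends to zero, and every stable sequence with vanishing regret converges to the relevant zero. Since $L\alpha=\gamma/\eta$ and $\sqrt L\alpha=s$, this proves (a).

If (b) fails, there is a sequence of growing sizes and of factors $a,b$ along which both tasks have a minimizer whose image is stable and has vanishing regret. The minimizers and their images converge to the same zeros. The rule multiplies $s$, $\eta$ and $\gamma$ by

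$$a\sqrt{L'/L},\qquad b,\qquad ab\,L'/L.$$

Task $\mathcal T_3$ forces the first and third factors to tend to $1$. Task $\mathcal T_1$ forces the second to tend to $1$. But the third factor divided by the product of the other two is $\sqrt{L'/L}\ge\sqrt2$, a contradiction.

For (c), Appendix D constructs two tasks with unique zeros in $(\theta,\mu)$ of the same two forms. The same argument applies. ∎

The failure can be large. By Proposition 5.1, transferring the SGD optimum of $\mathcal T_3$ by CompleteP to $L'\gg L$ gives limiting predictions of about $0.54$ and $0.29$, where both labels are $3$.

### 4.2 The Hyperbolic Rule

For fixed $\gamma$, Equation (1) describes a hyperbola that collapses onto the two axes as $L$ grows. The difference $s-\eta$ is a coordinate on it that survives the collapse. Given tuned values at depth $L$, put

$$\delta=\alpha\sqrt L-\eta,\qquad\gamma=\alpha\eta L,$$

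and at depth $L'$ use

$$\alpha'=\frac{\sqrt{\delta^2+4\gamma/\sqrt{L'}}+\delta}{2\sqrt{L'}},\qquad \eta'=\frac{\sqrt{\delta^2+4\gamma/\sqrt{L'}}-\delta}{2}.\tag{2}$$

**Theorem 4.2.** *Rule (2) maps $X_L$ into $X_{L'}$ and satisfies Condition 3.1. Hence, on every task in Settings L and N, it sends optimal HPs to HPs with vanishing regret, uniformly in the target depth.*

*Proof.* The new values satisfy $\gamma'=\gamma$ and $s'-\eta'=s-\eta$. Also $0\le s'\le s$ and $0\le\eta'\le\eta$, because $L'\ge L$. By (1),

$$s-s'=\eta-\eta'\le\min(s,\eta)\le\sqrt R\,L^{-1/4}.$$

Now apply Theorem 3.2(a). ∎

For large $L'$, the rule behaves like Depth-μP if $\delta>0$ and like CompleteP if $\delta<0$. At $\delta=0$ it gives $\alpha'\propto L'^{-3/4}$. A cruder rule also satisfies Condition 3.1, by the same bound: use Depth-μP if $s\ge\eta$, and CompleteP otherwise.

| Rule | Conserved exactly | Transfers on every task for $k\ge2$ |
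|---|---|---|
| Depth-μP | $s,\ \gamma$ | No |
| CompleteP | $\eta,\ \gamma$ | No |
| Hyperbolic rule (2) | $s-\eta,\ \gamma$ | Yes |

> **Takeaway 2.** For $k\ge2$, the architecture and optimizer do not determine the optimal depth exponent. A rule that reads it from the tuned base HPs transfers on every task.

## 5 Exactly Solvable Tasks

### 5.1 One Pass over Orthogonal Inputs

Work in Setting L with $V=v\in\mathbb R^n$ and no momentum. Step $\tau$ uses the loss $\frac12(f(\lambda_\tau e_\tau)-y_\tau)^2$. Every gradient has rank one, so the update direction is $\chi_0(\|G\|^2)G$, where $\chi_0(z)=\chi(z,z)$.

Put $r_\tau=\mu\lambda_\tau y_\tau$. For $i\le k$ and $t\in[0,1]$, start from $\rho_i^1(t)=e^{s^2}$ and define

$$d_i^\tau=r_\tau\,\chi_0(r_\tau^2\rho_i^\tau)\,\rho_i^\tau,\qquad C^\tau(t)=\gamma\int_t^1\sum_id_i^\tau(t')\,dt',$$

$$\rho_i^{\tau+1}(t)=\rho_i^\tau(t)+C^\tau(t)^2+2s^2\int_t^1C^\tau(t')^2dt'+\eta^2\sum_{j>i}\Big(\sum_{j'\ge j}d^\tau_{j'}(t)\Big)^2.\tag{3}$$

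**Proposition 5.1.** *In the limit of Theorem 3.3, the final prediction $f(\lambda_\tau e_\tau)$ converges in probability to $\mu\lambda_\tau C^\tau(0)$, for every $\tau\le T$.*

The proof is in Appendix C. The function $\rho_i^\tau(t)$ is the squared norm of the normalized output gradient on an unseen unit input, for matrix $i$ at relative depth $t$. The last term of (3) is absent when $k=1$.

### 5.2 Role of Residual Block Depth

Take $T=2$, $\mu=1$, $y_1=y_2=y>0$ and $\lambda_1>\lambda_2>0$, with capped squared error as the criterion. Let $\nu=1$ for SGD. Let $\nu=\frac12$ for Muon, and in that case assume $\lambda_2y\ge\varepsilon$. Put $z=y/\lambda_1$ and

$$H_0=\int_0^1(1+z^2t^2)^\nu\,dt.$$

**Lemma 5.2.** *For $k\ge2$, the limiting risk has exactly one zero $\theta^*$ in $\{\theta\in[0,\infty)^3:s\eta=0\}$, and $\gamma^*>0$. If $H_0>(\lambda_1/\lambda_2)^{2\nu}$, then $s^*>0$. If $H_0<(\lambda_1/\lambda_2)^{2\nu}$, then $\eta^*>0$. For SGD, every point with $s\eta=0$ and $\gamma>0$ is the zero of one such task.*

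*Proof.* We have $d=r\rho$ for SGD. We have $d=\sqrt\rho$ for Muon, because $\rho\ge1$. The first example is fitted exactly when $C^1(0)=z$, that is,

$$k\gamma\lambda_1^2e^{s^2}=1\quad\text{(SGD)},\qquad k\gamma e^{s^2/2}=z\quad\text{(Muon)}.\tag{4}$$

This determines $\gamma>0$ from $s$. Assume (4), and write $\bar t=1-t$ and $\sigma_i=k^{-2}\sum_{a=1}^{k-i}a^2$. Then $d_i^1=z/(k\gamma)$ and $C^1(t)=z\bar t$. By (3), the second prediction is $y(\lambda_2/\lambda_1)^{2\nu}H$, where

$$H=\frac1k\sum_{i=1}^k\int_0^1\Big[1+z^2e^{-s^2}\Big(\bar t^{\,2}+\tfrac23s^2\bar t^{\,3}+\frac{\eta^2}{\gamma^2}\sigma_i\Big)\Big]^\nu dt.$$

On the sheet $\eta=0$, $H$ decreases strictly from $H_0$ to $1$ as $s$ grows. Indeed, $x\mapsto e^{-x}(1+\frac23x\bar t)$ decreases strictly to zero.

On the sheet $s=0$, $\gamma$ is constant. There $H$ increases strictly from $H_0$ to $\infty$ as $\eta$ grows, because $\sigma_1>0$ for $k\ge2$.

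Hence $H=(\lambda_1/\lambda_2)^{2\nu}$ has exactly one solution, located as claimed. For the last assertion, take $y=1$, choose $\lambda_1$ by (4), and set $\lambda_2=\lambda_1H^{-1/2}$. ∎

For $\mathcal T_y$ the threshold is $2^\nu$. When $y=1$ we have $H_0<2^\nu$. When $y=3$ we have $H_0=4>2$ for SGD and $H_0>\frac32>\sqrt2$ for Muon. This gives the two zeros used in Theorem 4.1.

> **Takeaway 3.** Rescaling the labels can change the optimal depth scaling. For SGD on $\mathcal T_y$, it is CompleteP when $y<\sqrt3$ and Depth-μP when $y>\sqrt3$, for every $k\ge2$.

## 6 Conclusion

The stable HPs of very deep residual networks form two sheets. For $k=1$, the CompleteP sheet adds no new behavior, so Depth-μP suffices. For $k\ge2$, each sheet contains the unique optimum of some task. No multiplicative rule can follow both, while the hyperbolic rule does.

**Limitations and Discussion.** The results are asymptotic at a fixed number of steps, and we give no rates. Regret is measured within the stable set, and the threshold $N$ depends on the task. The nonlinear theorem is not uniform in width.

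The counterexamples are linear networks with frozen embeddings and one hidden step size. They concern joint tuning of the multiplier and the step size, and do not tell us which sheet language modeling prefers. Replacing $s-\eta$ by $s-c\eta$ gives the same guarantee for any $c>0$. The best $c$ at practical depths is an empirical question, and we have run no experiments.

## Appendix A. Additional Related Work

**The two depth scalings.** The tension between initialization noise and nonlinear learning within a block was identified by Yang et al. [3]. They argued, with supporting experiments, that every depth limit has a drawback when $k\ge2$. Theorem 4.1 turns that tension into a regret lower bound, and Theorem 4.2 shows that transfer is nevertheless possible.

Zhou and Bordelon [11] retain both effects by changing the network shape or correlating the initialization. Such changes lie outside the rules studied here. Their one-step linear calculation contains the factor $1+\frac23s^2\bar t$ that appears in Lemma 5.2.

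**Limit theorems.** Chizat [7] proves convergence in the regimes where initialization noise vanishes. Chaintron et al. [8] prove a joint limit for two-layer CompleteP blocks. For $k=1$ under Depth-μP, Yao et al. [9] treat nonlinear networks, and Zhang and Hayou [10] prove the joint limit for linear ones. These results come with rates. Theorem 3.3 has none, but it covers both sheets and their junction at once.

Appendix B follows [10] in reducing training to Volterra equations and traces. Appendix E uses the flow decomposition of [19].

**Transfer guarantees.** Hayou [13] proves learning-rate transfer across width in linear networks. Ghosh et al. [14] measure transfer by the resulting excess loss, as we do.

## Appendix B. Proof of Theorem 3.3 in Setting L

Fix a sequence as in the theorem. At initialization, put

$$A_l=W_l^{(k)}\cdots W_l^{(1)},\qquad J_{j,l}=(I+\alpha A_l)\cdots(I+\alpha A_{j+1}),$$

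with $J_{l,l}=I$, and $J_{j,l}=0$ for $j>l$.

### B.1 Products at Initialization

**Lemma B.1.** *For each $m$, $\sup_{j,l}\mathbb E\|J_{j,l}\|^m=O(1)$. This also holds for layer-dependent multipliers whose squares sum to at most $R^2$. Moreover, $\Lambda:=\max_{j,l}\|J_{j,l}\|=O_p(1)$.*

*Proof.* Let $A'$ be $A_l$ or $-A_l^\top$, and let $x$ be a unit vector. The direction of $A'x$ is uniform and independent of its length. A coordinate $\zeta$ of a uniform unit vector satisfies $\mathbb Ee^{\lambda\zeta}\le e^{\lambda^2/2n}$. Conditionally on $z=\alpha^2\|A'x\|^2$, we get

$$\mathbb E\|x+\alpha A'x\|^{2n}=\mathbb E(1+z+2\sqrt z\,\zeta)^n\le(1+z)^ne^{2nz/(1+z)^2}\le(1+z)^{3n}.$$

By (F1), $\|A_l\|$ is bounded in $L^{6n}$, uniformly in $n$. Minkowski's inequality then shows that $\|(I+\alpha A'+\alpha^2E)x\|$ has $L^{2n}$ norm at most $e^{C\alpha^2}$, whenever $\|E\|\le2\|A_l\|^2$.

Let $\Pi_l$ be a product of $l$ independent factors of this form. Then $e^{-2nC\alpha^2l}\|\Pi_lx\|^{2n}$ is a supermartingale. The maximal inequality and a $\frac12$-net give

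$$\Pr\big(\max_l\|\Pi_l\|>2te^{CR^2}\big)\le(5/t^2)^n.$$

The argument is unchanged for varying multipliers. Taking $E=0$ proves the moment bound.

By a fourth-moment union bound, $\alpha\|A_l\|\le\frac12$ for all $l$ with probability $1-O(1/L)$. On this event $(I+\alpha A_l)^{-\top}$ is a factor of the form above; set $E=0$ in any layer where the inequality fails. Thus $\max_j\|J_{0,j}^{-1}\|=O_p(1)$. Finally, $J_{j,l}=J_{0,l}J_{0,j}^{-1}$ for $j\le l$. ∎

A *word at layers* $l_1,\dots,l_m$ is a fixed product of matrices $W_{l_a}^{(i)}$, matrices $J_{j,j'}$ with $j,j'\in\{0,L\}\cup\bigcup_a\{l_a-1,l_a\}$, and their transposes.

**Lemma B.2.** *Suppose the ratios $l_a/L$ converge to distinct points of $(0,1)$. Then the normalized trace of any word converges in every $L^p$ to a constant depending only on the word, those points and $s$.*

*Proof.* Delete the factors $I+\alpha A_{l_a}$ from every $J$. This changes the word by $O(\alpha)$ in every $L^p$. What remains is a word in the $W_{l_a}^{(i)}$ and in independent products over the gaps between the marked layers.

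Cut each gap into $M$ nearly equal pieces. Let $P$ be the product over a piece with $N$ layers. Distinct monomials in its expansion are orthogonal. Writing $|Y|^2=Y^\top Y$, we get

$$\mathbb E\operatorname{tr}\Big|P-I-\alpha\sum A_l\Big|^2=(1+\alpha^2)^N-1-N\alpha^2=O(M^{-2}).$$

Write $A_l=W_l^{(k)}Y_l$ and $\Sigma=\sum Y_l^\top Y_l$. Conditioning on the $Y_l$ shows that $\Gamma=(\sum A_l)\Sigma^{-1/2}$ is Ginibre and independent of $\Sigma$. Also,

$$\mathbb E\operatorname{tr}(\Sigma^{1/2}-\sqrt NI)^2\le N^{-1}\mathbb E\operatorname{tr}(\Sigma-NI)^2=O(1).$$

Put $\hat P=I+\alpha\sqrt N\,\Gamma$. Then $P-\hat P$ has mean zero, and $\mathbb E\operatorname{tr}|P-\hat P|^2=O(M^{-2}+\alpha^2)$.

By orthogonal invariance, $\mathbb EP^\top P$, $\mathbb EP^\top\hat P$ and $\mathbb E\hat P^\top\hat P$ are multiples of $I$. By Cauchy–Schwarz, each multiple equals $1+N\alpha^2+O(M^{-3/2})+o(1)$. Multiplying over the independent pieces gives

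$$\mathbb E\operatorname{tr}\Big|\prod P-\prod\hat P\Big|^2=O(M^{-1/2})+o(1).$$

Lemma B.1 bounds the operator norms of both products. By Hölder's inequality, replacing each $P$ by $\hat P$ changes the trace of the word by $O(M^{-1/4})+o(1)$ in $L^1$.

For fixed $M$, the new trace converges to a constant by (F2). These constants form a Cauchy sequence in $M$, which proves convergence in probability. The moment bounds give convergence in $L^p$. ∎

### B.2 A Class of Arrays Closed under Training

For an array $x=(x_l)_{l\le L}$ of random scalars, vectors or matrices, put

$$|x|_m=\Big(\frac1L\sum_l\|x_l\|^m\Big)^{1/m}.$$

Call $x$ *tame* if $|x|_m=O_p(1)$ for all $m$, and *negligible* if $|x|_m=o_p(1)$ for all $m$. By Hölder's inequality, multiplication by a tame array preserves both properties. The *closure* of a class consists of those $x$ such that, for all $m$ and $\epsilon$, some $\tilde x$ in the class has $\limsup\Pr(|x-\tilde x|_m>\epsilon)\le\epsilon$.

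A scalar array is *regular* if it lies in the closure of the arrays $\varphi(l/L)$, with $\varphi$ deterministic and continuous. A vector array is *regular* if it lies in the closure of the span of the arrays

$$x_l=L^{-m}\sum_{l_1,\dots,l_m}\varphi\big(\tfrac lL,\tfrac{l_1}L,\dots,\tfrac{l_m}L\big)\,\mathsf w(l,l_1,\dots,l_m)\,u.\tag{5}$$

Here $\mathsf w$ is a word, $u$ is a column of $U$ or $V$, and $\varphi$ is continuous on the closed cube. Regular arrays are tame by Lemma B.1. A matrix array is *admissible* if it is tame and both it and its transpose preserve regular vector arrays.

**(i) Inner products of regular vector arrays are regular.** It suffices to treat arrays of the form (5). By (F1),

$$\langle u,\mathsf wu'\rangle=\mathbf 1_{u=u'}\operatorname{tr}\mathsf w+O(n^{-1/2})$$

in every $L^p$. Apply Lemma B.2 and dominated convergence. The inner product at layer $\lceil tL\rceil$ then converges in $L^p(dt\otimes\Pr)$ to a bounded deterministic function of $t$. Continuous functions approximate this function in $L^p$.

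**(ii) Continuous, polynomially bounded functions of regular scalars are regular.** Use uniform continuity on a large compact set, and tameness outside it. Also, a scalar that does not depend on $l$ is regular exactly when it converges in probability to a constant. For the forward implication, average its approximants over $l$; the resulting constants are Cauchy.

**(iii) Optimizer directions are admissible.** Admissibility is preserved by sums, products, transposes and closure. It holds for the initial weights and for regular scalars. By (i), it holds for $xy^\top$ with $x,y$ regular.

Let $M$ be a finite sum of such outer products. Then $\|M\|_F^2$ is regular. On $\{\|M\|_F^2\le B\}$, approximate $\chi$ uniformly by a polynomial, and multiply by a continuous cutoff in $\|M\|_F^2$. The result is admissible. By tameness, the cutoff error vanishes as $B\to\infty$. Thus $M\chi(M^\top M,\|M\|_F^2)$ is admissible.

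### B.3 Induction over Steps

Suppose $W_l^{(i),\tau}=W_l^{(i)}+\eta Z_l^{(i)}$ with $Z^{(i)}$ admissible. The current block equals $I+\alpha A_l+\frac\gamma LD_l$, where

$$D_l=\sum_iW_l^{(k),\tau}\cdots W_l^{(i+1),\tau}Z_l^{(i)}W_l^{(i-1)}\cdots W_l^{(1)}$$

is admissible. With $g_l=\nabla_{h_l}\mathcal L_\tau$, variation of constants gives

$$h_l=J_{0,l}h_0+\frac\gamma L\sum_jJ_{j,l}D_jh_{j-1},\qquad g_l=J_{l,L}^\top g_L+\frac\gamma L\sum_jJ_{l,j-1}^\top D_j^\top g_j.\tag{6}$$

The averages against $J$ preserve the form (5). They are also bounded by $\Lambda|\cdot|_1$, so they preserve regularity. Hence every Picard iterate for $(h_{l-1})_l$ is regular.

The sums are ordered, so the $m$-th Picard term is at most $\Lambda\|h_0\|(\Lambda\gamma|D|_1)^m/m!$, uniformly in $l$. Therefore $(h_{l-1})_l$ and $h_L$ are regular. The same estimate bounds the current products:

$$\max_{j,l}\|J^\tau_{j,l}\|\le\Lambda e^{\Lambda\gamma|D|_1}=O_p(1).\tag{7}$$

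By (i) and (ii), the outputs converge in probability to constants. So do the loss derivatives. Thus $g_L$ is regular, and the Picard argument shows that $(g_l)_l$ is regular. Each normalized gradient is now a finite sum of outer products of regular arrays. By (iii), the next $Z^{(i)}$ is admissible, which completes the induction.

We have proved convergence along every sequence. Interlacing two sequences shows that the limit depends only on $(\theta,\xi)$. If $k=1$, then $D_l=Z_l$ and $G_l=\sum_xg_lh_{l-1}^\top$, so the proof never uses convergence of $\eta$. Interlacing then shows that the limit does not depend on $\eta$. ∎

## Appendix C. Proof of Proposition 5.1

Order the positions $p=(l,i)$ as they occur in the forward pass, and put $t_p=l/L$. For the weights just before step $\tau$, define the following.

- $P_p$ maps $h_0$ to the input of $W_p$.
- $\mu\alpha b_p$ is the gradient of $f$ with respect to the output of $W_p$.
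- For $p<q$, the map from the output of $W_p$ to the input of $W_q$ is $B_{qp}$ within a block, and $\alpha B_{qp}$ across blocks.
- $\iota_{qp}$ equals $\eta$ within a block, and $\gamma/L$ across blocks.

By (7), the norms of $P_p$, $b_p$ and $B_{qp}$ are bounded by products of tame arrays. We write $\approx$ for equality up to a negligible array.

### C.1 Traces

At initialization, $\operatorname{tr}P_p^\top P_p\to e^{s^2t_p}$ and $\|b_p\|^2\approx e^{s^2(1-t_p)}$. Both follow from Lemma B.2, (F1) and $\mathbb EJ_{j,l}^\top J_{j,l}=(1+\alpha^2)^{l-j}I$. For $p<q\le q'$ we claim

$$\operatorname{tr}\big(P_q^\top B_{qp}B_{q'p}^\top P_{q'}\big)\to\begin{cases}e^{s^2(t_q+t_{q'}-t_p)}\big(1+2s^2(t_q-t_p)\big),&t_p<t_q<t_{q'},\\ 0,&q\text{ is in the block of }p,\ t_{q'}>t_p,\\ e^{s^2t_p}(j-i),&p=(l,i),\ q=(l,j),\ q'=(l,j').\end{cases}\tag{8}$$

By Lemma B.2 it suffices to compute expectations, after deleting the marked blocks from every $J$.

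In the first case, all block weights average to the identity. The products before $p$ and between $q$ and $q'$ contribute $e^{s^2(t_p+t_{q'}-t_q)}$. What remains is $\mathbb E\operatorname{tr}S^2$, where $S=JJ^\top$ and $J$ is the product between $p$ and $q$. Since $\mathbb EA_{ab}A_{cd}=\delta_{ac}\delta_{bd}/n$, adding one layer increases this expectation by

$$2\alpha^2\,\mathbb E\big[(1+\tfrac1n)\operatorname{tr}S^2+(\operatorname{tr}S)^2\big]+O(\alpha^4).$$

With $x=s^2(t_q-t_p)$, we have $\mathbb E(\operatorname{tr}S)^2\to e^{2x}$. The limit therefore solves $m'=2m+2e^{2x}$ with $m(0)=1$, so it equals $e^{2x}(1+2x)$.

In the second case, the last matrix of the block containing $p$ occurs exactly once. The expectation is zero.

In the third case, averaging leaves $e^{s^2t_p}\,\mathbb E\operatorname{tr}(B_{qp}^\top B_{qp})^2$, where $B_{qp}$ is a product of $j-i-1$ Ginibre matrices. For fixed symmetric $S$,

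$$\mathbb E\operatorname{tr}(WSW^\top)^2=(1+\tfrac1n)\operatorname{tr}S^2+(\operatorname{tr}S)^2.$$

Each factor therefore adds $1$ in the limit, which gives $j-i$. This proves (8).

These limits persist during training. Indeed, each weight change has rank at most $T$, and each $D_l$ has rank at most $kT$. By variation of constants and (7), $J^\tau-J$ has nuclear norm $O_p(1)$, uniformly over its indices. Normalized traces thus change by $1/n$ times products of tame arrays.

### C.2 One Step

We prove by induction that

$$\|b_p\|^2\approx\beta_p:=e^{-s^2t_p}\rho_i^\tau(t_p).$$

This holds for $\tau=1$. The vector $u=Ue_\tau$ is independent of the current weights, so (F1) applies conditionally on them. Each $O(n^{-1/2})$ error below is negligible after averaging, by the Markov and Hölder inequalities.

The current prediction on $e_\tau$ is $o_p(1)$, and $\|P_pu\|^2\approx e^{s^2t_p}$. The update is therefore

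$$\Delta W_p=\eta c_p\,b_p(P_pu)^\top,\qquad c_p\approx\bar c_p:=r_\tau\chi_0\big(r_\tau^2\rho_i^\tau(t_p)\big).$$

Let primes on $b$ denote values after the update. Expanding at the first updated matrix after $p$ gives the exact identity

$$b_p'-b_p=\sum_{q>p}\iota_{qp}\,c_q\langle b_q,b_q'\rangle\,B_{qp}^\top P_qu.$$

Take its inner product with $b_p$. Each $\langle P_q^\top B_{qp}b_p,u\rangle$ is of order $n^{-1/2}$, and the other factors are tame. Hence $\langle b_p,b_p'\rangle\approx\beta_p$. Substituting this back gives $b_p'-b_p\approx M_pu$, where

$$M_p=\sum_{q>p}\iota_{qp}\,\bar c_q\beta_q\,B_{qp}^\top P_q$$

is independent of $u$. Consequently $\|b_p'\|^2\approx\beta_p+\operatorname{tr}M_p^\top M_p$.

For $q=(l',j)$ we have $\bar c_q\beta_q=e^{-s^2t_q}d_j^\tau(t_q)$. Pairs $q,q'$ lying in one later block have total weight $O(1/L)$ and can be dropped. Put $\phi=\gamma\sum_jd_j^\tau$ and $t=t_p$. Then (8) and dominated convergence give

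$$e^{s^2t}\operatorname{tr}M_p^\top M_p\approx\int_t^1\!\!\int_t^1\phi(t')\phi(t'')\big(1+2s^2(t'\wedge t''-t)\big)\,dt'dt''+\eta^2\sum_{j,j'>i}d_j^\tau d_{j'}^\tau\,(j\wedge j'-i).$$

The right side is exactly the increment in (3). This completes the induction.

Finally, write $f(x)=\mu\langle z,Ux\rangle$ with $z=(J_{0,L}^\tau)^\top v$. The same expansion shows that the step changes $z$ by $M_0u+o_p(1)$, where

$$M_0=\frac\gamma L\sum_q\bar c_q\beta_qP_q^\top P_q,\qquad\operatorname{tr}M_0\to C^\tau(0).$$

By (F1), the step adds $\mu C^\tau(0)+o_p(1)$ to $f(e_\tau)$. It adds $o_p(1)$ to every other $f(e_\sigma)$, because $u$ is independent of $(M_0,Ue_\sigma)$. ∎

## Appendix D. Tuning the Output Multiplier

We construct the tasks of Theorem 4.1(c). The idea is to make zero risk determine two numbers that do not depend on $\mu$.

**Invariants.** For SGD with $\gamma>0$, put $\kappa_i^\tau=\mu^2\gamma\rho_i^\tau$ and $K_\tau=\int_0^1\sum_i\kappa_i^\tau$. Prediction $\tau$ equals $\lambda_\tau^2y_\tau K_\tau$. Recursion (3) becomes $\kappa^{\tau+1}=\kappa^\tau+\gamma(\lambda_\tau y_\tau)^2Q(\kappa^\tau)$, where

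$$Q_i(\kappa)=\Gamma^2+2s^2\int_t^1\Gamma^2+\frac{\eta^2}{\gamma^2}\sum_{j>i}\Big(\sum_{j'\ge j}\kappa_{j'}\Big)^2,\qquad\Gamma(t)=\int_t^1\sum_j\kappa_j .$$

Let $\mathcal B$ be the symmetric bilinear form with $\mathcal B(\kappa,\kappa)=\frac1k\int_0^1\sum_iQ_i(\kappa)$. Let $\mathbf 1$ be the profile $\kappa_i\equiv1/k$, and put

$$q=Q(\mathbf 1)/k,\qquad g=\mathcal B(\mathbf 1,\mathbf 1),\qquad I_1=\mathcal B(\mathbf 1,q)/g^2,\qquad I_2=\mathcal B(q,q)/g^3 .$$

With $\zeta=K_2/K_1-1$, the second profile is $K_1(\mathbf 1+\zeta q/g)$, and

$$K_1=k\mu^2\gamma e^{s^2},\qquad\zeta=k\gamma g(\lambda_1y_1)^2K_1,\qquad K_3-K_2=k\gamma g(\lambda_2y_2)^2K_1^2\,(1+2\zeta I_1+\zeta^2I_2).\tag{9}$$

**The tasks.** Given $\theta^*$ with $\gamma^*=1$, build two streams of three examples. Let their products $(\lambda_\tau y_\tau)_\tau$ be $(1,1,1)$ and $(2,1,1)$. In each stream set $\lambda_\tau=K_\tau^{-1/2}$, computed at $\theta^*$ and $\mu=1$. The task is the equal mixture of the two streams, with capped squared error.

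Then $(\theta^*,1)$ has zero limiting risk. Any other zero has $\gamma>0$ and the same $K_\tau$ in both streams. The streams have distinct positive values of $\zeta$. By (9), every zero therefore has the same values of

$$I_1,\qquad I_2,\qquad\gamma g,\qquad\mu^2\gamma e^{s^2}.\tag{10}$$

**The sheet $\eta=0$.** Put $z=s^2/6$. The profiles $\mathbf 1$ and $q$ have $\Gamma=\bar t$ and $\Gamma=\bar t^{\,3}/3+z\bar t^{\,4}$. The form $\mathcal B$ integrates products of these functions against $1+12zt$. Thus $g=\frac13+z$, and

$$\mathcal B(\mathbf 1,q)=\tfrac1{15}+\tfrac3{10}z+\tfrac27z^2,\qquad\mathcal B(q,q)=\tfrac1{63}+\tfrac3{28}z+\tfrac29z^2+\tfrac2{15}z^3 .$$

In the variable $x=z/g\in[0,1)$,

$$I_1=\tfrac35-\tfrac3{10}x-\tfrac1{70}x^2,$$

and $I_2$ is a cubic with leading coefficient $\frac1{420}$. On this sheet $I_1$ is injective and at most $\frac35$. Its maximum over all real $x$ is $M_D=\frac{87}{40}$.

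**The sheet $s=0$.** Put $z=(\eta/\gamma)^2(k^2-1)/(12k)$. Again $g=\frac13+z$. The profile $q$ has $\Gamma=\bar t^{\,3}/3+z\bar t$. For $a<k$, the sum of its last $a$ components is

$$\frac ak(\bar t^{\,2}+z\beta_a),\qquad\beta_a=\frac{a(a^2-1)}{k(k^2-1)}\in[0,1).$$

Let $\bar\beta$ be the average of the $\beta_a$ with weights proportional to $(k-a)a^2$. Then $\mathcal B(\mathbf 1,q)=\frac1{15}+\frac23z+\bar\beta z^2$, and $\mathcal B(q,q)$ has degree at most three in $z$. In the variable $x=z/g$,

$$I_1=\tfrac35+\tfrac45x-(\tfrac75-\bar\beta)x^2,$$

and $I_2$ has degree at most three. Here $I_1$ has a unique maximizer $x_C=2/(7-5\bar\beta)\in(0,1)$, with value $M_C\in(\frac35,1)$.

**The two curves meet in finitely many points.** Complete the square in each formula for $I_1$. On either sheet, this writes $I_2$ as an affine function of $I_1$ plus an affine function of $I_1$ times $\pm\sqrt{M-I_1}$, where $M$ is the corresponding maximum. On the sheet $\eta=0$ the second affine function is nonzero, because the cubic coefficient is nonzero.

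Infinitely many common points $(I_1,I_2)$ would give infinitely many values of $I_1$ in $[\frac27,\frac35]$. The identity theorem would then give

$$p_0(y)+p_1(y)\sqrt{M_D-y}=p_2(y)\sqrt{M_C-y}\qquad(y<M_C),$$

with affine $p_i$ and $p_1\ne0$. The left side is analytic at $M_C<M_D$, so $p_2=0$. Then $p_1(y)\sqrt{M_D-y}$ is a polynomial, which is impossible.

**Conclusion.** For the first task, take $\theta^*=(0,\eta^*,1)$ with $x=x_C$. The value $I_1=M_C$ forces any zero to have $s=0$ and $\eta/\gamma=\eta^*$.

For the second task, take $\theta^*=(s^*,0,1)$, with $s^*>0$ chosen so that its invariants avoid the finite intersection. Any zero then has $\eta=0$ and $s=s^*$.

In both cases $g$ is determined, and (10) then determines $\gamma$ and $\mu$. Each task has a unique zero. ∎

## Appendix E. Proof of Theorem 3.3 in Setting N

Fix a sequence as in the theorem. We suppress $\xi$, since all bounds are uniform in it. Let $\pi$ be the law of $w_l$ averaged over one period.

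### E.1 The Initial Flow

Let $\psi_l=\mathrm{id}+\alpha F(\cdot,w_l)$ and $\Psi_l^L=\psi_l\circ\dots\circ\psi_1$, interpolated linearly in $t=l/L$.

Every spatial derivative of $\Psi_l^L(y)$ is a martingale in $l$. Burkholder's and Gronwall's inequalities, with induction on the order of the derivative, give

$$\|\partial^a\Psi^L_l(y)-\partial^a\Psi^L_j(y)\|_{L^m}\le C_{a,m}\sqrt{|l-j|/L},$$

uniformly in $y$. Sobolev embedding gives the same bound for $C^4$ norms on unit balls. By Kolmogorov's criterion, $\Psi^L$ is tight in $C([0,1];C^3_{\rm loc})$.

Apply (F3) to the finite-point motions, sampled once per period. This identifies the limit $\Psi$ as the flow of (F4) with kernel

$$s^2\int F(h,w)F(h',w)^\top\pi(dw).$$

The inverse Jacobian $D\Psi_t(y)^{-1}$ solves a linear stochastic equation with bounded characteristics. Its supremum over $t$ therefore has all moments bounded uniformly in $y$. The same holds for its spatial derivative $-D\Psi^{-1}(D^2\Psi)D\Psi^{-1}$. Sobolev embedding on unit cubes and the Borel–Cantelli lemma give a finite random $K$ with

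$$\sup_t\|D\Psi_t(y)^{-1}\|\le K(1+\|y\|).\tag{11}$$

By the law of large numbers, the measures $\frac1L\sum_l\delta_{(l/L,w_l)}$ converge in probability to $dt\otimes\pi$, together with all their moments. Each measure determines its weights. By Skorokhod's theorem, we may assume that these measures, the flows and the initial $\omega$ converge almost surely. The rest of the proof is deterministic.

We record one consequence. Let $\varphi(w,z)$ be continuous, and polynomially bounded in $w$ locally uniformly in $z$. If $z_l-z(l/L)\to0$ uniformly for a continuous path $z$, then

$$\frac1L\sum_{l\le tL}\varphi(w_l,z_l)\to\int_0^t\!\!\int\varphi(w,z(t'))\,\pi(dw)\,dt'\tag{12}$$

uniformly in $t$. To see this, truncate in $w$ and use uniform continuity. No independence between $z_l$ and $w_l$ is needed.

### E.2 Induction over Steps

Let $S_l$ collect the vectors $h_{l-1}$ and $g_l=\nabla_{h_l}\mathcal L$ over all inputs and all earlier steps. Assume that $S_l$ converges uniformly to a continuous path $S(t)$. Assume also that the values of $\omega$ up to the current step, and its past gradients, converge. All these limits are assumed to be determined by $\Psi$, the initial $\omega$, $\theta$ and $\xi$.

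We have $G_l^\sigma=\sum_x\partial_wF(h_{l-1}^\sigma,w_l^\sigma)^\top g_l^\sigma$. Unrolling the optimizer therefore gives

$$w_l^\tau=w_l+\eta Z(w_l,S_l,\eta).$$

Here $Z$ is continuous, and polynomially bounded in $w_l$ locally uniformly in its other arguments. The current block is $\psi_l+\frac\gamma Lb_l$, where $b_l=b(\cdot\,;w_l,S_l,\eta)$ and

$$b(h;w,S,\eta)=\int_0^1\partial_wF(h,w+u\eta Z)\,Z\,du.\tag{13}$$

This expression is continuous at $\eta=0$, which lets one argument cover both sheets. Put $\bar b_t(h)=\int b(h;w,S(t),\eta)\,\pi(dw)$. It is continuous in $t$, and bounded together with its derivatives in $h$.

**Forward pass.** Consider

$$\dot y=\gamma\mathcal V_t(y),\qquad\mathcal V_t(y)=D\Psi_t(y)^{-1}\,\bar b_t(\Psi_t(y)),\qquad y(0)=\lim h_0.\tag{14}$$

The field is $C^1$ in $y$ and has linear growth by (11). So there is a unique solution on $[0,1]$. Choose a ball containing its trajectory in its interior. On a slightly larger ball, for large $L$, the maps $\Psi_l^L$ have uniformly bounded $C^3$ norms and inverse Jacobians.

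Write $\Pi_l$ for a polynomial bound in $\|w_l\|$, which may change from line to line. The empirical moments are bounded, so $\max_l\Pi_l/L\to0$.

Suppose $h_{l-1}=\Psi^L_{l-1}(y_{l-1})$ with $y_{l-1}$ in the ball. Then $h_l=\Psi_l^L(y_{l-1})+\frac\gamma Lb_l(h_{l-1})$. The inverse function theorem gives $y_l$ with $h_l=\Psi_l^L(y_l)$ and

$$y_l-y_{l-1}=\frac\gamma Lv_l+O(\Pi_l/L^2),\qquad v_l=D\Psi^L_l(y_{l-1})^{-1}b_l(h_{l-1}).$$

Stop these paths when they leave the ball. They are equicontinuous by Cauchy–Schwarz. By (12), every limit point solves (14) up to its exit time. Uniqueness shows that no exit occurs for large $L$. Hence $h_l-\Psi_{l/L}(y(l/L))\to0$ uniformly.

**Backward pass.** Put $p_l=D\Psi^L_l(y_l)^\top g_l$. We have

$$g_{l-1}=\big(D\psi_l+\tfrac\gamma LDb_l\big)(h_{l-1})^\top g_l,\qquad D\psi_l(h_{l-1})\,D\Psi^L_{l-1}(y_{l-1})=D\Psi^L_l(y_{l-1}).$$

Taylor expansion of $D\Psi^L_l$ at $y_l$ gives $p_{l-1}=\big(I+\frac\gamma LN_l+O(\Pi_l/L^2)\big)^\top p_l$, where

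$$N_l=D\Psi^L_l(y_l)^{-1}\Big(Db_l(h_{l-1})\,D\Psi^L_{l-1}(y_{l-1})-D^2\Psi^L_l(y_l)[v_l]\Big).$$

The terminal value $p_L$ converges, because $h_L$ and $\omega$ do. The paths $p_l$ are bounded by Gronwall's inequality, and hence equicontinuous. By (12), they converge uniformly to the unique solution of $-\dot p=\gamma D\mathcal V_t(y)^\top p$ with that terminal value.

So $g_l$ converges uniformly to a continuous path. The gradient in $\omega$ and the next value of $\omega$ converge as well. This completes the induction.

One last forward pass gives convergence of the final outputs. Since $\ell$ is bounded and continuous, the risk converges. The limit depends only on $(\theta,\xi)$, because the law of $\Psi$ depends only on $(s,\xi)$.

If $F$ is affine in $w$ and $\mathcal O_\tau$ depends only on gradients, then neither $Z$ nor (13) depends on $\eta$. So neither does $\mathcal R_\infty$. ∎
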